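\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\para}[1]{\subsubsection*{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\round}{\mathcal{R}}
\newcommand{\hel}{\mathsf{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sumadv}{\sum\nolimits_{\mathrm{adv}}}
\DeclareMathOperator{\gap}{Gap}
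\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[Learning in zero-sum games with one bit per action]{Learning in Zero-Sum Games at a Near-Optimal Rate\\ with One Bit per Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-player zero-sum matrix games with payoffs in $[-1,1]$ under very coarse feedback.
At each stage, each player names a single threshold and is told only which of its actions pay more than that threshold against the opponent's mixed strategy.
We give a randomized uncoupled protocol which, when both players follow it, returns an $\eps$-equilibrium with high probability after $\tilde O(\eps^{-2/3})$ stages.
The bound is polylogarithmic in the number of actions, and it holds even if all comparisons closer than $\eps/100$ are answered adversarially.
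Up to logarithmic factors, it cannot be improved even by a centralized algorithm that sees exact payoff vectors.
Consequently, quantizing the players' mixed payoff vectors, however coarsely, costs only logarithmic factors if each player can shift its quantizer by a scalar offset.
Without offsets, a quantization gap $\ell$ limits the worst-case accuracy to order $\ell$, and this order is reached in $\tilde O(\ell^{-2/3})$ stages.
\end{abstract}

\maketitle

\section{Introduction}

Sensors, radios and low-precision processors report payoffs on a coarse grid.
Lotidis, Mertikopoulos and Bambos \cite{LMB22} asked what this does to learning in games.
They proved that a strict Nash equilibrium remains locally attracting under regularized learning, at essentially the unquantized rate, if the quantization gap $\ell$ is below a third of the equilibrium's payoff margin.
They also pointed out two obstacles to going further.
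A quantizer cannot separate the payoffs of nearby mixed strategies, and a coarse quantizer can freeze the learning process even when players observe their whole quantized payoff vectors.

Zero-sum games meet both obstacles, since their equilibria are typically mixed and have no margin.
We study them under the following process:
\begin{enumerate}
\item At each stage, each player selects a mixed strategy and \emph{one} real threshold.
\item Each player learns, for each of its own actions, whether the expected payoff of that action exceeds the threshold.
\item The players update their choices, and the process repeats.
\end{enumerate}
This much information is left by any quantizer, whatever its gap, whose zero point can be adjusted.
We ask two questions:
\begin{enumerate}
\item How many stages are needed to learn an $\eps$-equilibrium?
\item How does this compare with what could be done with exact payoffs?
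\end{enumerate}

\para{Related work}
With exact payoff vectors, exponential weights needs $\tilde O(\eps^{-2})$ stages \cite{FS99}, and mirror-prox and its uncoupled relatives need $\tilde O(\eps^{-1})$ \cite{Nem04,DDK11,RS13}.
Here $\tilde O$ hides polylogarithmic factors, including those in the number of actions.
Karmarkar, O'Carroll and Sidford \cite{KOS25,KOS26} recently lowered the count to $\tilde O(\eps^{-2/3})$ with a centralized algorithm that uses exact matrix--vector products.
Kornowski and Shamir \cite{KS} proved a matching lower bound for deterministic algorithms, and a preprint of Wu and Fang \cite{WF26} treats randomized ones.
Exact feedback is a strong assumption: if the entries of the game lie in a known countable set, one exact query can reveal all of them \cite{HSEK23}.

Under coarse feedback, the standard approach is to randomize the quantizer and treat the error as noise.
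For the process above, a random threshold gives $\tilde O(\eps^{-2})$ stages, and stochastic mirror-prox \cite{JNT11} with stratified thresholds gives $\tilde O(\eps^{-3/2})$; see Example~\ref{ex:offset}.
We know of no better earlier bound.
Compressed extragradient methods such as \cite{RK23} assume an encoder that sees the exact vector.
Ranking feedback \cite{Liu26} and single-bit signals for equilibrium selection \cite{KDS25} are different observation models.

\para{Our contributions}
We show that $\tilde O(\eps^{-2/3})$ stages of threshold feedback suffice, with high probability, even if comparisons closer than $\eps/100$ are unreliable (Theorem~\ref{thm:main}).
The protocol is uncoupled: neither player sees the matrix, the opponent's strategy, or the opponent's feedback.
Yet its exponent is the best possible for centralized algorithms with exact feedback.
For the quantizers of \cite{LMB22} applied to mixed payoff vectors, this gives a dichotomy (Corollary~\ref{cor:quant}).
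With an adjustable offset, the gap $\ell$ has no effect on the exponent or on the attainable accuracy.
Without one, the worst-case accuracy is of order $\ell$, and it is reached with the same exponent.

The scope of the result should be kept in mind.
Both players must follow the protocol, which is not an instance of ``follow the regularized leader''.
They synchronize by signalling control bits through their actions, a familiar device in uncoupled learning \cite{HM10}.
The guarantee concerns the profile that they output, not their regret.
Finally, the logarithmic factors are large, so the result determines an exponent and does not give a practical method.

The proof rests on two ideas.
First, a few thresholds suffice to read a payoff vector with small \emph{relative} error around its median, and we keep the players on a path where relative accuracy is enough.
Second, following this path requires solving ill-conditioned linear systems whose unknowns are split between the players, using products that have only a few correct digits.
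We give a multilevel solver that either succeeds or exposes an error in one player's private model of the game, and we bound the total number of such errors.

Several ingredients are borrowed.
The dyadic family of proximal centers adapts the prox multi-point method of \cite{KOS26}, and the idea of charging failed steps to a model of the matrix comes from \cite{KOS25}; see also \cite{JJM23}.
The step-size condition is of Monteiro--Svaiter type \cite{MS12}, with an up-and-down rule in the spirit of \cite{CHJJS22}.
The trace and log-determinant potential is from the analysis of quasi-Newton methods \cite{BN89}, and our payoff estimates carry a bonus like that of Exp3.P \cite{ACFS02}.

\section{Background and motivation}

\subsection{Zero-sum games in normal form}
Player $i\in\{1,2\}$ has a set $\cA_i$ of at most $N$ actions and a simplex $\cX_i$ of mixed strategies.
The game is given by a matrix $A\in[-1,1]^{\cA_1\times\cA_2}$.
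The mixed payoff vectors at $x=(x_1,x_2)\in\cX=\cX_1\times\cX_2$ are
\[
v_1(x)=Ax_2,\qquad v_2(x)=-A^{\top}x_1 .
\]
The map $v=(v_1,v_2)$ is linear and skew-symmetric, and $\norm{v(s)}_\infty\le\norm{s}_1$.
A profile $x$ is an \emph{$\eps$-equilibrium} if
\[
\gap(x):=\max_{u\in\cX}\ip{v(x)}{u-x}=\max_{u\in\cX}\ip{v(x)}{u}\le\eps .
\]
If $x^*$ is a Nash equilibrium, then $\ip{v(x)}{x^*}\ge0$ for all $x\in\cX$.

Vectors have one \emph{block} per player, and a \emph{constant} vector is one that is constant on each block.
Products, functions and inequalities of vectors are taken coordinatewise.
We write $\norm{\cdot}$ for the Euclidean norm and $Q$ for the logit map, which exponentiates a vector and normalizes each block.
For profiles $p,q$ and a vector $f$, let
\[
\norm{f}_p=\norm{\sqrt p\,f},\qquad
\hel(p,q)=\norm{\sqrt p-\sqrt q},\qquad
\KL(p,q)=\ip{p}{\log(p/q)} .
\]
We will often use the elementary bounds $\hel(p,q)^2\le\KL(p,q)$ and $\norm{f}_p\le\norm{f}_q+\norm{f}_\infty\hel(p,q)$.
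Moreover, if $p\le e^{3L}q$ with $L\ge1$, a coordinatewise comparison gives
\begin{equation}\label{eq:hel}
\KL(p,q)\le CL\,\hel(p,q)^2,\qquad \norm{\log(p/q)}_p\le CL\,\hel(p,q).
\end{equation}
Here and below, $C$ and $O(\cdot)$ refer to absolute constants.
Finally, for nonzero vectors $y,y'$,
\begin{equation}\label{eq:normalize}
\big\lVert\, y/\norm{y}-y'/\norm{y'}\,\big\rVert\le 2\norm{y-y'}/\norm{y'} .
\end{equation}

\subsection{Quantization: offsets and their cost}
Following \cite{LMB22}, a quantizer with gap $\ell$ is a map $\round\colon\R\to\ell\mathbb Z$ with $|\round(z)-z|\le\ell/2$, applied coordinatewise.
The two examples below show what an offset can and cannot easily achieve.

\begin{example}[A fixed quantizer]\label{ex:fixed}
Let $\ell\le1$, and suppose that the players observe $\round(v_i(x))$.
In the two games $A=\pm\frac{\ell}{3}\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$, every observation is zero.
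The two values of $\gap(x)$ add up to $2\ell/3$ for every $x$.
Hence every learning rule has $\gap\ge\ell/3$ with probability at least $1/2$ in one of these games.
\end{example}

\begin{example}[A quantizer with an offset]\label{ex:offset}
Suppose now that player $i$ can add a scalar of its choice to its payoff vector before quantization.
From $\round(v_i(x)-\theta+\ell/2)$ it learns which payoffs exceed $\theta$, up to ties.
If each action had its own threshold, bisection would recover $v_i(x)$ quickly.
With a common threshold, however, $k$ comparisons only sort the actions into $k+1$ classes.
Reading one long payoff vector to accuracy $\eps$ therefore takes order $1/\eps$ comparisons.
A randomly shifted grid of $k$ thresholds gives an unbiased estimate with error $O(1/k)$, so $n$ iterations of stochastic mirror-prox \cite{JNT11} reach a gap of $\tilde O(1/n+1/(k\sqrt n))$.
With $n\approx1/\eps$ and $k\approx\eps^{-1/2}$, this takes $\tilde O(\eps^{-3/2})$ stages.
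\end{example}

Our goal is thus to find an $\eps$-equilibrium in fewer stages than it takes to read a single payoff vector to accuracy $\eps$.

\section{The learning model}

\subsection{The feedback process}
At each stage, player $i$ chooses $x_i\in\cX_i$ and $\theta_i\in\R$, and receives one bit for each $\alpha\in\cA_i$.
The action $\alpha$ is \emph{flagged} if $v_{i\alpha}(x)>\theta_i+\tau$, and it is not flagged if $v_{i\alpha}(x)<\theta_i-\tau$.
In between, the bit may be chosen by an adversary who knows everything except the players' future random draws.
We call $\tau$ the \emph{tolerance}.
A protocol is \emph{uncoupled} if each player's choices depend only on its own past bits, its private randomness, and three common parameters: the bound $N$, an accuracy $\eps\in(0,1)$, and a confidence level $\delta\in(0,1)$.

We fix
\[
\tau=\eps/100,\qquad L=C_0\log\frac{2N}{\eps\delta},\qquad h=L^{-8},\qquad \bar\eta=\eps^{-1/3}.
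\]
The constants $C$ in our estimates do not depend on $C_0$.
We take the absolute constant $C_0$ so large that $L$ exceeds each of the finitely many constants required below, and that $Ne^{-L}\le(\eps/L)^{20}$.

\subsection{Reading a payoff vector}
Let $\eps^{1/3}/2\le\lambda\le2$ and $\eta=L^{-6}/\lambda$.
Then $\eta\le\bar\eta$ and $\eta\tau\le L^{-6}\lambda$.
Suppose that the players hold a profile $x$ fixed, and that player $i$ wants to estimate $g=\eta v_i(x)$ with respect to weights $p\in\cX_i$.
By rescaling its threshold, it can compare $g$ with any number, with tolerance $\eta\tau$.
A \emph{reading} consists of three steps.
\begin{enumerate}
\item Bisect $[-2\eta,2\eta]$ down to length at most $\lambda$.
Move the left endpoint if the flagged actions have $p$-weight at least $1/2$, and the right endpoint otherwise.
Let $m$ be the final left endpoint.
\item Form the grid $y_k=m+\sgn(k)\,\lambda\big((1+h)^{|k|}-1\big)$, $|k|\le\lceil L/h\rceil$, whose range contains $[-2\eta,2\eta]$.
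Use one uniformly random threshold from each cell.
Let $\tilde g_\alpha$ be the lowest grid point plus the total length of the cells at whose threshold $\alpha$ was flagged.
\item Return $\hat g=\tilde g+\min\{\hat w,\hat w^2\}$, where $\hat w=2h(|\tilde g-m|+\lambda)$.
\end{enumerate}
A reading takes $O(L^9)$ stages, and the two players perform theirs simultaneously.

\subsection{The players' updates}
Let $K=\lceil\log_2(1/\eps)\rceil+2$, and set $\mu_k=2^{-k}$ for $1\le k<K$ and $\mu_K=2^{1-K}$.
Thus $\sum_k\mu_k=1$, $\mu_K\le\eps$ and $K\le L$.
At iteration $t$, the state consists of a profile $X_t$, \emph{anchor} profiles $q_t^1,\dots,q_t^K$, and a radius $\lambda_t$.
Each player stores $\lambda_t$ and its own blocks.
Define
\[
\eta_t=\frac{L^{-6}}{\lambda_t},\quad
Y_t=\sum_k\mu_k\log q_t^k,\quad
g_t=\eta_tv(X_t),\quad
Z_t=Q(Y_t+g_t),\quad
e_t^2=\sum_k\mu_k\hel(X_t,q_t^k)^2 .
\]
We write $e_{i,t}^2$ for the part of $e_t^2$ that comes from block $i$.

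The players try to keep $X_t$ close to its own logit response $Z_t$, using Newton steps in square-root coordinates.
Dropping the index $t$, let $\cT$ be the space of vectors $u$ with $\ip{u_i}{\sqrt{X_i}}=0$ for $i=1,2$, and let $\Pi$ be the orthogonal projection onto $\cT$.
For $u\in\cT$ define
\[
X[u]_i=\frac{(\sqrt{X_i}+u_i)^2}{1+\norm{u_i}^2}\in\cX_i,
\qquad
Su=\eta\,\Pi\big(\sqrt X\,v(\sqrt X\,u)\big).
\]
The operator $S$ is skew-symmetric on $\cT$, exchanges the two blocks, and has norm at most $\eta$.
Let $f[u]$ be the vector $\eta v(X[u]-X)$, shifted by a constant so that each block has mean zero under $X$.
Since $\norm{X[u]-X-2\sqrt X\,u}_1\le3\norm u^2$, we have
\begin{equation}\label{eq:linear}
\norm{f[u]}_\infty\le C\eta\norm u,\qquad
\norm{\sqrt X\,f[u]-2Su}\le C\eta\norm u^2
\qquad\text{for }\norm u\le8 .
\end{equation}

\begin{algorithm}[t]
\caption{Learning from thresholds}\label{alg}
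\begin{algorithmic}[1]
\State Set up the exchange of control bits, or stop at an $\eps$-equilibrium (Lemma~\ref{lem:channel}).
\State Start with uniform profile and anchors, and with radius $2$.
\For{$t=1,2,\dots$}
\State Call $t$ an \emph{advance} if $e_{i,t}\le\lambda_t$ for both $i$, and a \emph{retreat} otherwise.
\State Read $g_t$ with weights $X_t$ to get $\hat g_t$, and set $\hat Z_t=Q(Y_t+\hat g_t)$.
\State\label{line:newton} With $r_t=\Pi_t(\hat Z_t^{1/2}-X_t^{1/2})$, find $\Delta_t\in\cT_t$ with $\norm{(I-S_t)\Delta_t-r_t}\le L^{-6}\lambda_t$.
\State Get $X_{t+1}$ from $X_t[\Delta_t]$ by removing all $\alpha$ with $\hat Z_{\alpha,t}<e^{-L}$ and renormalizing.
\If{$t$ is an advance}
\State Set $\hat q_{i,t}=(1-|\cA_i|e^{-L})\hat Z_{i,t}+e^{-L}$ for $i=1,2$.
\State Set $q^k_{t+1}=Q\big((1-h\mu_k)\log q_t^k+h\mu_k\log\hat q_t\big)$ for all $k$.
\State Set $\lambda_{t+1}=\lambda_t/(1+h)$ if $\lambda_t>\eps^{1/3}$, and $\lambda_{t+1}=\lambda_t$ otherwise.
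\Else
\State Keep the anchors and set $\lambda_{t+1}=(1+h)\lambda_t$.
\EndIf
\State If $\sumadv h\eta_s\ge L^3/\eps$, stop and output $\bar X=\sumadv\eta_sX_s\big/\sumadv\eta_s$.
\EndFor
\end{algorithmic}
\end{algorithm}

The protocol is Algorithm~\ref{alg}, where $\sumadv$ denotes a sum over the advances so far.
Line~\ref{line:newton} is implemented in Lemmas~\ref{lem:solve} and~\ref{lem:count}.
Since $e_{i,t}\le\sqrt2$, there is no retreat at radius $2$, so $\eps^{1/3}/2\le\lambda_t\le2$ throughout.
The entries of a weighted geometric mean of probability vectors sum to at most $1$.
Hence all anchors have entries at least $e^{-L}$, and $-L\le Y_t\le0$.

\section{Analysis and results}

The analysis has three parts.
Lemmas~\ref{lem:channel} and~\ref{lem:read} establish the basic operations.
Lemmas~\ref{lem:local} and~\ref{lem:invariant} show that the iterates stay where readings are accurate.
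Lemmas~\ref{lem:solve} and~\ref{lem:count} implement the Newton step.
We then prove the main theorem.

\begin{lemma}\label{lem:channel}
In $O(L)$ stages, the players either both stop at an $\eps$-equilibrium, or each becomes able to send the other one bit per stage without error.
\end{lemma}

\begin{proof}
Put $\sigma=3\tau$.
Against a fixed opponent, bisection estimates the payoff of a given action within $\sigma$, or finds a $\sigma$-best reply, in $O(L)$ stages.

Player 2 plays an arbitrary action $\beta$.
Player 1 finds a $\sigma$-best reply $\alpha$, estimates $A_{\alpha\beta}$, and plays $\alpha$.
Player 2 finds a $\sigma$-best reply $\beta'$ and estimates its payoffs from $\beta$ and $\beta'$.
If the estimated gain is at most $7\sigma$, then $\gap(\alpha,\beta)\le11\sigma\le\eps$, and player 2 resets $\beta'=\beta$.
Otherwise $A_{\alpha\beta}-A_{\alpha\beta'}>5\sigma$.

Player 2 now plays $\beta'$, and player 1 estimates $A_{\alpha\beta'}$.
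Its two estimates differ by at most $2\sigma$ in the first case and by more than $3\sigma$ in the second, so it knows which case occurred.
In the first case both stop at $(\alpha,\beta)$.
In the second, the midpoint of the estimates separates $A_{\alpha\beta}$ from $A_{\alpha\beta'}$ with margin greater than $\sigma/2>\tau$.
Player 2 can then send a bit by choosing between $\beta$ and $\beta'$.
Repeat with the roles reversed.
\end{proof}

\begin{lemma}\label{lem:read}
For each reading there is a vector $w\ge0$, determined before the random thresholds are drawn, such that for every $\kappa\in\R$
\begin{equation}\label{eq:read}
|\hat g-g|\le4w+\eta\tau,\qquad
w\le h\big(|g-\kappa|+2\norm{g-\kappa}_p+3\lambda\big).
\end{equation}
Moreover, conditionally on the history before those draws, and for every $\alpha$,
\begin{equation}\label{eq:mgf}
\E\,e^{h(g_\alpha-\hat g_\alpha-\eta\tau)}\le1,\qquad
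\E\,e^{h(\ip{\hat g-g}{p}-\eta\tau-10\norm w_p^2)}\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w=h(|g-m|+\eta\tau+\lambda)$.
The sets $\{g\ge m-\eta\tau\}$ and $\{g\le m+\lambda+\eta\tau\}$ both have $p$-weight at least $1/2$.
Chebyshev's inequality then gives $|m-\kappa|\le\sqrt2\norm{g-\kappa}_p+\lambda+\eta\tau$, which proves the bound on $w$.

Let $\tilde g^\pm$ be what step (2) would return with the same thresholds and exact comparisons for the vectors $g\pm\eta\tau$.
Almost surely $\tilde g^-\le\tilde g\le\tilde g^+$.
Each $\tilde g^\pm_\alpha$ has mean $g_\alpha\pm\eta\tau$ and is an endpoint of the cell containing that mean.
This cell has length at most $w_\alpha$.
Hence $|\tilde g-g|\le w+\eta\tau$, which implies $w\le\hat w\le3w$ and completes \eqref{eq:read}.

It also follows that $\tilde g^-+\min\{w,w^2\}\le\hat g\le\tilde g^++9w^2$.
If $w_\alpha\ge1$, then $\hat g_\alpha\ge g_\alpha-\eta\tau$.
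If $w_\alpha<1$, Hoeffding's lemma bounds the first expectation in \eqref{eq:mgf} by $\exp(h^2w_\alpha^2/8-hw_\alpha^2)\le1$.
The second bound follows from the same lemma, since $\ip{\tilde g^+-g}{p}-\eta\tau$ has mean zero and absolute value at most $\norm w_p$.
\end{proof}

We will maintain the following three properties:
\begin{equation}\label{eq:I}\tag{I}
\hel(X_t,Z_t)\le L^{-5}\lambda_t,\qquad
Z_t\ge e^{-2L}\text{ on the support of }X_t,\qquad
e_t\le L\lambda_t .
\end{equation}
They hold at $t=1$, where the profile and the anchors are uniform and $\norm{g_t}_\infty\le L^{-6}$.

In the next two lemmas we drop the index $t$ where possible.
Put $\gamma=\log Z-Y$, which differs from $g$ by a constant.
Call a vector $\xi$ \emph{tame} if $|\xi|\le1+|\gamma|/L$ and $\norm\xi_Z\le1/L$, and write $Z^\xi=Q(Y+g+\xi)$.
Let $\omega=L^{-5}$.

\begin{lemma}\label{lem:local}
Suppose that \eqref{eq:I} holds.
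\begin{enumerate}[(a)]
\item $\norm\gamma_X+\norm\gamma_Z\le CL^2\lambda$.
\item If $\xi$ is tame, then $\norm{\sqrt Z(e^{\xi/2}-1)}\le C\norm\xi_Z+e^{-L}$.
Moreover, $|\log(Z^\xi_\alpha/Z_\alpha)|\le7$ if $\gamma_\alpha\ge-5L$, and $Z^\xi_\alpha\le2e^{-4L}$ otherwise.
\item The error $\hat g-g$ is tame, and
\[
\norm w_X+\norm{\hat g-g}_X+\hel(\hat Z,Z)\le CL^{-6}\lambda,\qquad \KL(X,\hat Z)\le CL^{-9}\lambda^2 .
\]
\item Suppose that the players hold the blocks of $u\in\cT$, where $\norm u\le4$.
With one reading they obtain the blocks of a vector $\tilde S(u)\in\cT$ such that
\begin{equation}\label{eq:probe}
\norm{\tilde S(u)-Su}\le\omega\,(1+\norm{Su}).
\end{equation}
We call this operation a \emph{probe}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\gamma=\sum_k\mu_k\log(Z/q^k)$, inequality \eqref{eq:hel} gives $\norm\gamma_Z\le CL(e_t+\lambda)\le CL^2\lambda$.
On the support of $X$ we have $|\gamma|\le2L$, so $\norm\gamma_X\le\norm\gamma_Z+2L\,\hel(X,Z)$.

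(b) We have $\gamma\le L$ and $Z\le e^\gamma$.
Where $\gamma\ge-5L$, we get $|\xi|\le6$ and $|e^{\xi/2}-1|\le C|\xi|$.
Elsewhere $Ze^{|\xi|}\le e^{-4L}$.
This proves the first claim.
It follows that each block of $Ze^\xi$ has total mass in $[1/2,2]$, which gives the rest.

(c) By \eqref{eq:read} and (a), both $w$ and $|\hat g-g|$ are at most $4h|\gamma|+CL^{-6}\lambda$.
Their norms with respect to $X$ and $Z$ are therefore at most $CL^{-6}\lambda$, and $\hat g-g$ is tame.
Part (b) and \eqref{eq:normalize} now bound $\hel(\hat Z,Z)$.
Part (b) also shows that $\hat Z\ge e^{-3L}$ on the support of $X$, so \eqref{eq:hel} bounds $\KL(X,\hat Z)$.

(d) The players hold the profile $X[\lambda u]$ and read $g'=\eta v(X[\lambda u])$ with weights $X$, obtaining $\hat g'$.
They set $\tilde S(u)=\Pi(\sqrt X(\hat g'-\hat g))/(2\lambda)$.
Up to a constant, $g'=\gamma+f[\lambda u]$.
So \eqref{eq:read}, \eqref{eq:linear} and (a) give $\norm{\hat g'-g'}_X\le CL^{-6}\lambda(1+\norm{Su})$.
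By \eqref{eq:linear}, the vector $\Pi(\sqrt X(g'-g))=\sqrt Xf[\lambda u]$ is within $C\eta\lambda^2=CL^{-6}\lambda$ of $2\lambda Su$.
Together with (c), this gives \eqref{eq:probe}.
\end{proof}

For the next lemma, set $q_t^0=X_t$, $\mu_0=1$ and $E_{t,k}=\hel(X_t,q_t^k)+\lambda_t$ for $0\le k\le K$.
Sums over $k$ still start at $1$.
Let $D_t(u)=\sum_k\mu_k\KL(u,q_t^k)$.
For any vector $y$ and any profiles $u,x$, expanding the divergences gives
\begin{equation}\label{eq:three}
\ip{y}{u-x}=D_t(u)-D_t(x)-\KL(u,z)+\KL(x,z),\qquad z=Q(Y_t+y).
\end{equation}

\begin{lemma}\label{lem:invariant}
Suppose that \eqref{eq:I} holds up to iteration $t$ and that $\Delta_t$ is as in line~\ref{line:newton}.
Then \eqref{eq:I} holds at $t+1$, and
\begin{equation}\label{eq:move}
|e_{t+1}-e_t|\le CL^{-5}\lambda_t,\qquad
\hel(q^k_{t+1},q^k_t)\le\mu_kE_{t,k}\quad(0\le k\le K).
\end{equation}
\end{lemma}

\begin{proof}
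\emph{The Newton step.}
Write $a=\sqrt X$.
The component of $\sqrt Z-a$ orthogonal to $\cT$ has norm at most $\hel(X,Z)^2$.
So Lemma~\ref{lem:local}(c) gives $\norm{r-(\sqrt Z-a)}\le CL^{-6}\lambda$.
By skew-symmetry,
\[
\norm\Delta^2+\norm{S\Delta}^2=\norm{(I-S)\Delta}^2\le(3L^{-5}\lambda)^2 .
\]
Let $X'=X[\Delta]$ and $f=f[\Delta]$.
By \eqref{eq:linear}, $\norm f_\infty\le CL^{-11}$ and $\norm f_X+\norm f_Z\le CL^{-5}\lambda$.
Consequently, with errors measured in the Euclidean norm,
\begin{align*}
\sqrt Z\,e^{f/2}
&=\sqrt Z+af/2+O\big(\norm f_\infty(\hel(X,Z)+\norm f_X)\big)\\
&=a+r+S\Delta+O(L^{-6}\lambda)=a+\Delta+O(L^{-6}\lambda).
\end{align*}
Normalizing each block and taking absolute values yields $\hel(X',Z^f)\le CL^{-6}\lambda$.

\emph{The removed actions.}
Both $f$ and $\hat g-g$ are tame, so Lemma~\ref{lem:local}(b) gives $Z^f\le e^{14-L}$ on the removed actions.
Their total mass under $X'$ is therefore at most $CL^{-12}\lambda^2$.
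Hence
\[
\hel(X_{t+1},X')\le CL^{-6}\lambda,\qquad
\norm{X_{t+1}-X'}_1\le CL^{-12}\lambda^2,\qquad
\hel(X_{t+1},X)\le CL^{-5}\lambda .
\]

\emph{The anchors.}
We have $q^k_{t+1}=Q(\log q^k+\phi^k)$, where $\phi^k=h\mu_k\log(\hat q/q^k)$ at an advance and $\phi^k=0$ at a retreat.
In both cases $\norm{\phi^k}_\infty\le h\mu_kL$.
The profile $\hat q$ is within $\hel$-distance $\lambda$ of both $X$ and $Z$.
Applying \eqref{eq:hel} to $\hat q$ and $q^k$ in both orders, we get
\[
\norm{\phi^k}_{q^k}+\norm{\phi^k}_Z\le ChL\mu_kE_{t,k}\le CL^{-6}\lambda .
\]
Since $\hel(q^k_{t+1},q^k)\le C\norm{\phi^k}_{q^k}$ by \eqref{eq:normalize}, this proves \eqref{eq:move}.

\emph{The first two properties.}
We have $Z_{t+1}=Z^{f+\xi}$, where
\[
\xi=\sum_k\mu_k\phi^k+\eta_{t+1}v(X_{t+1}-X')+(\eta_{t+1}/\eta-1)(\gamma+f).
\]
As $|\eta_{t+1}/\eta-1|\le h$, the estimates above give $\norm\xi_Z\le CL^{-6}\lambda$, and both $\xi$ and $f+\xi$ are tame.
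Lemma~\ref{lem:local}(b) then gives $\norm{\sqrt Ze^{f/2}(e^{\xi/2}-1)}\le CL^{-6}\lambda$, so $\hel(Z_{t+1},Z^f)\le CL^{-6}\lambda$.
By the triangle inequality,
\[
\hel(X_{t+1},Z_{t+1})\le CL^{-6}\lambda\le L^{-5}\lambda_{t+1}.
\]
If $\alpha$ is in the support of $X_{t+1}$, then $\hat Z_\alpha\ge e^{-L}$.
By Lemma~\ref{lem:local}(b), this forces $\gamma_\alpha\ge-5L$ and hence $Z_{\alpha,t+1}\ge e^{-L-14}\ge e^{-2L}$.

\emph{The third property.}
After an advance, \eqref{eq:move} gives $e_{t+1}\le2\lambda_{t+1}$.
Suppose that $t$ is a retreat.
Let $s$ be the first iteration of the current run of retreats, and put $n=t+1$.
Then $e_s\le2\lambda_s\le2\lambda_n$, $\eta_n\le\eta_s$, and $D_n=D_s=:D$.

If $D(X_n)\le D(X_s)$, then \eqref{eq:hel} gives $e_n^2\le D(X_s)\le CLe_s^2\le L^2\lambda_n^2$.
Otherwise, apply \eqref{eq:three} to both terms of the identity
\[
\eta_s^{-1}\ip{g_s}{X_n-X_s}+\eta_n^{-1}\ip{g_n}{X_s-X_n}=0 .
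\]
The terms in $D$ add up to $(\eta_s^{-1}-\eta_n^{-1})(D(X_n)-D(X_s))\le0$.
It follows that
\[
\KL(X_s,Z_n)\le\KL(X_s,Z_s)+\KL(X_n,Z_n)\le\lambda_n^2,
\]
where the last step uses \eqref{eq:hel} and the first two properties at $s$ and $n$.
Thus $\hel(X_s,X_n)\le2\lambda_n$ and $e_n\le4\lambda_n$.
\end{proof}

We turn to the Newton system.
The norm of $S$ can be polynomial in $1/\eps$, while a probe has relative error $\omega=L^{-5}$.
A product with $S$ can therefore lose all information about the small singular values.
To prevent this, each player filters what it sends and receives through a private estimate of its own block of $S^\top S$.

\begin{definition}
A \emph{model} is a positive semidefinite, block-diagonal operator $\hat G$ on $\cT$, each block of which is known to its player.
For $b\ge1$, put $H_b=I+S^\top S/b^2$ and $\hat H_b=I+\hat G/b^2$.
Let $\nu=L^{-3}$.
A \emph{witness} is a vector $u\in\cT$ supported on one block such that, for some $b\ge1$,
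\[
\ip{u}{H_bu}>(1+3\nu)\ip{u}{\hat H_bu}\qquad\text{or}\qquad\ip{u}{H_bu}<(1-3\nu)\ip{u}{\hat H_bu},
\]
and the owner of the block knows $u$ and which inequality holds.
\end{definition}

\begin{lemma}\label{lem:solve}
Suppose that probes satisfying \eqref{eq:probe} are available.
Given any model and any $\rho\in\cT$ with $\norm\rho\le1$, the players can use $O(L^4)$ probes and $O(L^5)$ control bits to obtain either a witness or a vector $f\in\cT$ with $\norm{(I-S)f-\rho}\le22\omega$.
Both know which outcome occurred.
\end{lemma}

\begin{proof}
All levels $b,c$ below are powers of two.
Let $B$ be the least power of two with $B\ge100\bar\eta$.
Define
\[
F_b=H_b^{-1},\qquad \hat F_b=\hat H_b^{-1},\qquad R_b=(I-S/b)^{-1}=F_b+SF_b/b,
\]
and the norm $[u]_b=\ip{u}{H_bu}^{1/2}=\norm{(I-S/b)u}$.
The operators $H_b$ and $F_b$ are block diagonal and commute with $S$.
We have
\begin{equation}\label{eq:levels}
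[F_bu]_b\le\norm u,\qquad \norm{SF_{2b}}\le b,\qquad [u]_b\le(c/b)[u]_c\quad\text{for }c\ge b .
\end{equation}
Telescoping the identity $F_c/c^2-F_{2c}/(2c)^2=3F_cF_{2c}/(4c^2)$ gives, for $b\le B$,
\begin{equation}\label{eq:telescope}
R_b=F_b+\sum_{b\le c\le B}\frac{3b}{4c}\,F_c\,\frac{SF_{2c}}{c}+\frac{b}{4B^2}\,SF_{2B}.
\end{equation}
The last term maps unit vectors to vectors of $[\,\cdot\,]_b$-norm at most $1/300$.
We use three procedures.

\smallskip
\emph{A trial at level $b$.}
The input is a vector $\rho$ with $\norm\rho\le1$.
If $b>B$, set $p=\rho$.
Otherwise, for $b\le c\le B$, let $u_c$ be $\tilde S(\hat F_{2c}\rho)/c$ with each block projected onto the unit ball, and set
\[
p=\hat F_b\rho+\sum_{b\le c\le B}\frac{3b}{4c}\,\hat F_cu_c .
\]
In both cases $\norm p\le4$.
The players then compute $\tilde r=\rho-p+\tilde S(p)/b$, which estimates the residual $r=\rho-(I-S/b)p$.
By \eqref{eq:probe}, $\norm{\tilde r-r}\le\omega(6+\norm r)$.
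The trial \emph{succeeds} if both blocks of $\tilde r$ have norm at most $1/20$.
Success implies $\norm r\le1/10$, $\norm{\tilde r-r}\le7\omega$ and $\norm p\le11/10$.
Conversely, $\norm r\le1/30$ implies success.
In particular, trials at levels above $B$ always succeed.

A trial makes $O(L)$ \emph{filter calls}.
In each, one player applies some $\hat F_c$ with $b\le c\le2B$ to a vector $u$ in its own block with $\norm u\le1$.
Call the filter call \emph{accurate} if $[\hat F_cu-F_cu]_c\le4\sqrt\nu$.
If all calls are accurate, then each $u_c$ is within $C\sqrt\nu$ of $SF_{2c}\rho/c$.
By \eqref{eq:levels} and \eqref{eq:telescope}, we then have
\[
\norm r=[R_b\rho-p]_b\le CL\sqrt\nu+1/300\le1/30 .
\]
So every failed trial contains an inaccurate filter call.

\smallskip
\emph{A refinement at level $b$.}
Start from an input $\rho_0$ with $\norm{\rho_0}\le1$.
Given $\rho_k$ with $\norm{\rho_k}\le(2/3)^k$, run a trial \emph{at level $2b$} on $(3/2)^k\rho_k$.
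If it fails, abort.
Otherwise scale its vectors back by $(2/3)^k$ to get $p_k$, $r_k$ and $\tilde r_k$, and set $\rho_{k+1}=\tilde r_k+p_k/2$.
Then $\norm{\rho_{k+1}}\le(2/3)^{k+1}$ and
\[
\rho_k-(I-S/b)\,p_k/2=r_k+p_k/2=\rho_{k+1}+(r_k-\tilde r_k).
\]
Stop once $(2/3)^k\le\omega$.
Summing this identity shows that $f=\frac12\sum_kp_k$ satisfies
\[
[f-R_b\rho_0]_b=\norm{(I-S/b)f-\rho_0}\le\omega+21\omega .
\]
A refinement uses $O(L^2)$ probes.

To prove the lemma, run a refinement at level $1$ on $\rho$.
If it does not abort, we are done.
Otherwise, audit the trial that failed, as follows.

\smallskip
\emph{An audit of a failed trial at level $b$.}
For each filter call $(c,u)$ of the trial, run a refinement at level $c$ on $u$.
If one of these aborts, discard the current audit and audit the newly failed trial instead.
That trial has level $2c\ge2b$.
Since no trial above level $B$ fails, one of the first $O(L)$ audits completes all its refinements.
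The total cost is $O(L^4)$ probes.

In the completed audit, fix a filter call $(c,u)$.
Let $y=\hat F_cu$, and let $z$ be the output of the refinement restricted to the block of $u$.
That block of $R_cu$ is $F_cu$, so $[z-F_cu]_c\le22\omega$.
Consider the quadratic functions
\[
\Phi(s)=\ip{s}{H_cs}-2\ip us,\qquad \hat\Phi(s)=\ip{s}{\hat H_cs}-2\ip us .
\]
We have $\Phi(s)-\min\Phi=[s-F_cu]_c^2$, and $\hat\Phi(y)\le\hat\Phi(z)$ because $y$ minimizes $\hat\Phi$.
Therefore
\begin{equation}\label{eq:audit}
[y-F_cu]_c^2\le\ip{y}{(H_c-\hat H_c)y}+\ip{z}{(\hat H_c-H_c)z}+(22\omega)^2 .
\end{equation}

The owner of the block now tests the first two terms on the right.
For $s\in\{y,z\}$, the players probe $s$, and the opponent reports $\min\{\norm{\tilde S(s)}/c,3\}$ within $\omega$.
(The owner's block of $\tilde S(s)$ is discarded, since that of $Ss$ vanishes.)
If $\norm{Ss}/c\le2$, this determines $\ip{s}{H_cs}$ within $C\omega\le\nu$.
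Otherwise, both $\ip{s}{H_cs}$ and its estimate exceed $3$.
Note that $\ip{y}{\hat H_cy}=\ip uy\le1$ and $\ip{z}{H_cz}\le(1+22\omega)^2\le1.1$.

It follows that, if the estimate of either term exceeds $5\nu$, the term itself exceeds $4\nu$ and the corresponding vector is a witness.
If neither estimate exceeds $5\nu$, both terms are at most $6\nu$, and \eqref{eq:audit} shows that the call was accurate.
Some call was inaccurate, so a witness is found.

The players announce the outcome of every test with control bits, which keeps them synchronized.
\end{proof}

To carry out line~\ref{line:newton}, the players apply Lemma~\ref{lem:solve} to $\rho=r_t/(2L^{-5}\lambda_t)$.
This vector has norm at most $1$ by \eqref{eq:I} and Lemma~\ref{lem:local}(c).
If they obtain a solution $f$, then $\Delta_t=2L^{-5}\lambda_tf$ is accurate enough.
If they obtain a witness, its owner updates the model and they try again.

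The number of witnesses depends on how much the weights $X_t$ change.
For a finite sequence of vectors $y=(y_t)$, define the seminorm $\var$ by
\[
\var(y)^2=\sum_\alpha\ \max_{t_0<t_1<\dotsb}\ \sum_j(y_{\alpha,t_{j+1}}-y_{\alpha,t_j})^2,
\]
where the times are chosen separately for each coordinate.

\begin{lemma}\label{lem:count}
Each player can maintain its model, using only its own strategies and witnesses, so that at most $C\nu^{-3}\bar\eta^2(1+V^2)^2$ witnesses occur in the first $n$ iterations.
Here $V=\var\big((\sqrt{X_t})_{t\le n}\big)$.
\end{lemma}

\begin{proof}
We treat player 2; the argument for player 1 is symmetric.
For a nonzero weight vector $p\ge0$, let $\Sigma(p)=\diag(p)-pp^\top/\norm p_1$.
Its quadratic form is $f\mapsto\min_\kappa\sum_\alpha p_\alpha(f_\alpha-\kappa)^2$.
If $p'\ge p$, then $\Sigma(p')-\Sigma(p)$ is positive semidefinite, and its quadratic form is at most $4\norm{p'-p}_1$ on vectors with entries in $[-1,1]$.
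Since $\Sigma(W)\preceq\diag(W)$, we get
\begin{equation}\label{eq:trace}
\tr\big(\Sigma(W)A^\top(\Sigma(p')-\Sigma(p))A\big)\le4\norm W_1\norm{p'-p}_1 .
\end{equation}
The same bound holds with the roles of the two weight vectors exchanged.

\smallskip
\emph{The model.}
We work on the space $\mathcal E$ of vectors in $\R^{\cA_2}$ with zero sum.
Let $W$ be the coordinatewise maximum of player 2's iterates $X_{2,s}$, $s\le t$.
Then $W>0$ and $\norm W_1\le2+2V^2$.
The operator $\Omega=\Sigma(W)$ is positive definite on $\mathcal E$, with $\ip{s}{\Omega^{-1}s}=\sum_\alpha s_\alpha^2/W_\alpha$.
Let $G(p)$ be the quadratic form $\bar\eta^2A^\top\Sigma(p)A$ on $\mathcal E$.
For $u\in\cT$ in block 2, put $s=\sqrt{X_{2,t}}\,u\in\mathcal E$.
Then
\[
\norm{Su}^2=(\eta_t/\bar\eta)^2\ip{s}{G(X_{1,t})s},\qquad \ip{s}{\Omega^{-1}s}\le\norm u^2 .
\]
Player 2 stores an operator $P$ with $0\prec P\preceq\Omega$, initially $P=\Omega$, and uses the model
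\[
\ip{u}{\hat Gu}=(\eta_t/\bar\eta)^2\ip{s}{(P^{-1}-\Omega^{-1})s}.
\]
Whenever $\Omega$ increases, it adds the same increment to $P$.
On finding a witness $u$, it replaces $P$ by
\begin{equation}\label{eq:update}
P\mp\frac\nu2\,\frac{ss^\top}{\ip{s}{P^{-1}s}},
\end{equation}
with the minus sign for the first kind of witness and the plus sign for the second.
It then lowers to $1$ all eigenvalues of $\Omega^{-1/2}P\Omega^{-1/2}$ that exceed $1$.

\smallskip
\emph{The potential.}
For the analysis only, let $p$ be a lazy copy of $X_{1,t}$.
It starts at the uniform distribution, and $p_\alpha$ is reset to $X_{1\alpha,t}$ whenever $|p_\alpha-X_{1\alpha,t}|>\nu X_{1\alpha,t}$.
At a reset, $|p_\alpha-X_{1\alpha,t}|\le6\nu^{-1}(\sqrt{p_\alpha}-\sqrt{X_{1\alpha,t}})^2$.
So the total $\ell^1$-movement of $p$ is at most $6V^2/\nu$.
Let $H=\Omega^{-1}+G(p)$ and $\Psi(P,P')=\tr(PP'^{-1})-\log\det(PP'^{-1})-\dim\mathcal E$.
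Our potential is
\[
\psi=\Psi(P,H^{-1})=\Psi(P,\Omega)+\tr(PG(p))-\log\det(I+\Omega G(p))\ \ge0 .
\]
Initially $\psi\le\tr(\Omega G(p))\le\bar\eta^2$.
There are three kinds of change.

Suppose that $\Omega$ and $P$ increase by $\Theta\succeq0$.
The term $\Psi(P,\Omega)$ is twice the relative entropy between centered Gaussians with covariances $P$ and $\Omega$.
It does not increase when the same independent noise is added to both.
The log-determinant does not decrease, so $\psi$ grows by at most $\tr(\Theta G(p))$.
By \eqref{eq:trace} and $\norm p_1\le2$, these changes total at most $C\bar\eta^2(1+V^2)$.

Suppose that $p$ changes to $p'$, and pass through $\max\{p,p'\}$.
In each of the two moves, $G$ changes by $\pm\Theta$ with $\Theta\succeq0$.
Since $P\preceq\Omega$ and $H^{-1}\preceq\Omega$, the potential grows by at most $\tr(\Omega\Theta)$.
By \eqref{eq:trace}, these changes total at most $C\bar\eta^2(1+V^2)V^2/\nu$.

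Finally, suppose that $u$ is a witness at level $b$.
Put $\chi=(b\bar\eta/\eta_t)^2\ge1$ and $\zeta=\chi\norm u^2-\ip{s}{\Omega^{-1}s}\ge0$.
Then
\[
\chi\ip{u}{H_bu}=\zeta+\ip{s}{(\Omega^{-1}+G(X_{1,t}))s},\qquad
\chi\ip{u}{\hat H_bu}=\zeta+\ip{s}{P^{-1}s}.
\]
In particular $s\ne0$, and removing $\zeta$ from both expressions moves their ratio away from $1$.
Replacing $X_{1,t}$ by $p$ changes the ratio by a factor in $[1-\nu,1+\nu]$.
So $\varrho=\ip{s}{Hs}/\ip{s}{P^{-1}s}$ is at least $1+\nu$ for the first kind of witness and at most $1-\nu$ for the second.
The update \eqref{eq:update} changes $\psi$ by
\[
\mp\nu\varrho/2-\log(1\mp\nu/2)\le-\nu^2/4 .
\]
Lowering the eigenvalues does not increase $\psi$.
Indeed, in a basis where $\Omega=I$ and $P$ is diagonal, the entry $P_{jj}$ contributes $P_{jj}H_{jj}-\log P_{jj}$, and $H_{jj}\ge1$.

Each witness thus lowers $\psi$ by at least $\nu^2/4$, and the bound follows from $\psi\ge0$.
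\end{proof}

By Lemma~\ref{lem:count}, line~\ref{line:newton} always terminates.
So, by induction, Algorithm~\ref{alg} is well defined and \eqref{eq:I} holds at every iteration.
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$.
Consider a two-player zero-sum game with payoffs in $[-1,1]$ and at most $N$ actions per player, under threshold feedback with tolerance at most $\eps/100$.
Suppose that both players follow the uncoupled protocol of Algorithm~\ref{alg}.
Then, with probability at least $1-\delta$, they output an $\eps$-equilibrium within
\[
O\Big(\eps^{-2/3}\log^{68}\frac{2N}{\eps\delta}\Big)
\]
stages.
\end{theorem}

\begin{proof}
We may assume that the protocol does not stop in Lemma~\ref{lem:channel}.
All sums below run over an arbitrary initial segment of the iterations.

\para{The regret inequality}
Whether $t$ is an advance is decided before $g_t$ is read.
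So \eqref{eq:mgf} yields at most $2N+2$ nonnegative supermartingales, one for each action and one for each player.
By Ville's inequality, all of them stay below $e^L$ with probability at least $1-(2N+2)e^{-L}\ge1-\delta$.
We work on this event from now on.
For all $u\in\cX$, it gives
\begin{equation}\label{eq:noise}
\sumadv h\ip{g_t-\hat g_t}{u-X_t}\le4L+\sumadv h\big(4\eta_t\tau+10\norm{w_t}_{X_t}^2\big).
\end{equation}

The function $y\mapsto\KL(u,Q(y))$ is convex, and $\KL(u,\hat q_t)\le\KL(u,\hat Z_t)+4Ne^{-L}$.
So at an advance,
\[
h\big(D_t(u)-\KL(u,\hat Z_t)\big)\le\sum_k\big(\KL(u,q_t^k)-\KL(u,q_{t+1}^k)\big)+4hNe^{-L}.
\]
Summed over $t$, the differences telescope to at most $2K\log N\le2L^2$.
Now apply \eqref{eq:three} with $y=\hat g_t$ and $x=X_t$.
Using $D_t(X_t)\ge e_t^2$, Lemma~\ref{lem:local}(c) and \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:regret}
\sumadv h\eta_t\big(\ip{v(X_t)}{u}-4\tau\big)+h\sumadv e_t^2\le CL^2+ChL^{-9}\sumadv\lambda_t^2 .
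\end{equation}

We next absorb the last sum.
An advance with $\lambda_t\le\eps^{1/3}$ has $h\eta_t\ge L^{-14}\eps^{-1/3}$.
By the stopping rule there are at most $L^{17}\eps^{-2/3}+1$ such advances, so they contribute at most $2L^{17}$ to $\sumadv\lambda_t^2$.
Within a maximal run of advances starting at $s$, the other radii decrease geometrically and contribute at most $\lambda_s^2/h$.
The first run has $\lambda_s=2$.
Every later run follows a retreat, so $e_{s-1}>\lambda_{s-1}$, and \eqref{eq:move} gives $e_s\ge\lambda_s/2$.
Hence
\begin{equation}\label{eq:radii}
\sumadv\lambda_t^2\le2L^{17}+4h^{-1}\Big(1+\sumadv e_t^2\Big).
\end{equation}
Since $4CL^{-9}\le h/2$, substituting into \eqref{eq:regret} yields
\begin{equation}\label{eq:key}
\sumadv h\eta_t\big(\ip{v(X_t)}{u}-4\tau\big)+\frac h2\sumadv e_t^2\le CL^2\qquad\text{for all }u\in\cX .
\end{equation}
When the algorithm stops, the linearity of $v$ therefore gives $\gap(\bar X)\le4\tau+C\eps/L\le\eps$.

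\para{The number of iterations}
Take $u=x^*$ in \eqref{eq:key}.
Since $\sumadv h\eta_t\le2L^3/\eps$, we get $\sumadv e_t^2\le CL^{11}$.
By \eqref{eq:radii}, $\sumadv\lambda_t^2\le CL^{19}$.
A retreat from radius $\lambda$ to $(1+h)\lambda$ can be matched with the latest earlier advance from $(1+h)\lambda$ to $\lambda$, and this matching is injective.
So, summing over all iterations,
\begin{equation}\label{eq:energy}
\sum_t\lambda_t^2\le CL^{19}.
\end{equation}
As $\lambda_t\ge\eps^{1/3}/2$, the algorithm stops after at most $CL^{19}\eps^{-2/3}$ iterations.

\para{The number of witnesses}
For real $a,b$ we have $(a-b)^2\le2\big|a|a|-b|b|\big|\le2(|a|+|b|)|a-b|$.
The middle expression satisfies the triangle inequality.
So, by Cauchy--Schwarz, every sequence of vectors $y$ satisfies
\begin{equation}\label{eq:var}
\var(y)^2\le2\sum_t(\norm{y_t}+\norm{y_{t+1}})\norm{y_{t+1}-y_t}.
\end{equation}
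Write $\sqrt{X_t}=y_t^0+\dots+y_t^K$, where $y_t^k=(q_t^k)^{1/2}-(q_t^{k+1})^{1/2}$ for $k<K$ and $y_t^K=(q_t^K)^{1/2}$.
For $k<K$, the definition of $E_{t,k}$ and \eqref{eq:move} give
\[
\norm{y_t^k}\le E_{t,k}+E_{t,k+1},\qquad \norm{y_{t+1}^k-y_t^k}\le\mu_k(E_{t,k}+E_{t,k+1}).
\]
Moreover $\mu_k\le2\mu_{k+1}$, and \eqref{eq:I} gives $\mu_kE_{t,k}^2\le4L^2\lambda_t^2$ for all $k$.
So the $t$-th term of \eqref{eq:var} for $y^k$ is at most $CL^2\lambda_t^2$.
For $k=K$, that term is at most $C\mu_K\le C\lambda_t^2$.
By \eqref{eq:energy}, $\var(y^k)^2\le CL^{21}$ for every $k$, and hence $V^2\le CL^{23}$.
Lemma~\ref{lem:count} now bounds the number of witnesses by $CL^{55}\eps^{-2/3}$.

Lemma~\ref{lem:solve} is invoked once per iteration and once more per witness.
Each invocation takes $O(L^4\cdot L^9)$ stages, which dominates the rest of an iteration.
The total is $O(L^{68}\eps^{-2/3})$.
\end{proof}

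We now return to the quantizers of \cite{LMB22}.

\begin{corollary}\label{cor:quant}
Consider a game as in Theorem~\ref{thm:main}, and let $\round$ be any quantizer with known gap $\ell$.
\begin{enumerate}
\item Suppose that player $i$ observes $\round(v_i(x)+\vartheta_i)$, for a scalar $\vartheta_i$ that it chooses at each stage.
Then, for every $\ell>0$ and every $\eps\in(0,1)$, an uncoupled protocol finds an $\eps$-equilibrium with probability at least $1-\delta$ in $\tilde O(\eps^{-2/3})$ stages.
The bound does not depend on $\ell$.
\item Suppose that player $i$ observes only $\round(v_i(x))$, and that $\ell<1/50$.
Then an uncoupled protocol finds a $50\ell$-equilibrium with probability at least $1-\delta$ in $\tilde O(\ell^{-2/3})$ stages.
No rule achieves $\gap<\ell/3$ with probability greater than $1/2$ in every game.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, take $\vartheta_i=\ell/2-\theta_i$ and flag the actions with a positive observation.
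This is threshold feedback with tolerance $0$.
In the second case, flag $\alpha$ if $\round(v_{i\alpha}(x))\ge\theta_i$.
This has tolerance $\ell/2$, which equals $\eps/100$ for $\eps=50\ell$.
The last claim is Example~\ref{ex:fixed}.
\end{proof}

Finally, the exponent $2/3$ cannot be improved.
This is not new: see \cite{KS} for deterministic algorithms and \cite{WF26} for randomized ones.
Since our protocol is randomized, we include a short proof for that case.
It uses Gaussian conditioning in the manner of \cite{BHSW20}.

\begin{proposition}\label{prop:lower}
There are absolute constants $c,C>0$ with the following property.
Let $T\ge2$, and consider any randomized centralized algorithm that observes $v(x)$ exactly at $T$ adaptively chosen profiles.
Then there is a zero-sum game with payoffs in $[-1,1]$ and at most $CT$ actions per player in which, with probability at least $2/3$, the output has $\gap\ge c\,T^{-3/2}/\sqrt{\log T}$.
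\end{proposition}

\begin{proof}
Let $d$ be a large constant multiple of $T$, and let $\Gamma$ be a $d\times d$ standard Gaussian matrix.
Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, $b=\mathbf e_1/(10\sqrt d)$, and $\beta=C\sqrt{\log d}$.
Each player has the $2d$ actions $\pm\mathbf e_j$, so a mixed strategy determines a point of the unit $\ell^1$-ball.
If these points are $y$ for player 1 and $z$ for player 2, player 1 receives $\ip{y}{\Gamma z-b}/\beta$.

The number $1/\norm{\Gamma^{-1}\mathbf e_1}$ is the distance from the first row of $\Gamma$ to the span of the others.
It is therefore distributed as the absolute value of a standard Gaussian.
So, with probability at least $0.9$, the payoffs lie in $[-1,1]$ and $\norm{\Gamma^{-1}b}_1\le1$.
In that case the output satisfies $\gap\ge\norm{\Gamma z-b}/(\beta\sqrt d)$.
It suffices to show that $\norm{\Gamma z-b}\ge c/d$ with probability at least $0.8$, and then to average over $\Gamma$.

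Counting the output, the algorithm makes at most $2T+1$ products with $\Gamma$ or $\Gamma^\top$.
We answer them by maintaining subspaces $U,U'$ with $\Gamma^\top U\subseteq U'$ and revealing $\Gamma$ on $U'$.
Conditionally on the history, $\Gamma$ restricted to $U'^\perp$ is a standard Gaussian map into $U^\perp$.
\begin{itemize}
\item A product with $\Gamma$ that has a new unit direction $z\in U'^\perp$ adds $z$ to $U'$.
It reveals the column $\Gamma z$, a standard Gaussian vector in $U^\perp$.
\item A product with $\Gamma^\top$ that has a new unit direction $y\in U^\perp$ reveals the component $\chi z$ of $\Gamma^\top y$ in $U'^\perp$.
Here $\chi^2$ is chi-squared with $d-\dim U'$ degrees of freedom, and $z$ is an independent uniform unit vector of $U'^\perp$.
We add $y$ to $U$ and $z$ to $U'$.
We also reveal the column $\Gamma z$, which is $\chi y$ plus a standard Gaussian vector in the new $U^\perp$.
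\end{itemize}

Modify this experiment by giving every $\chi^2$ one degree of freedom fewer.
The relative entropy between chi-squared laws with $k$ and $k-1$ degrees of freedom is $O(1/k)$.
By the chain rule and Pinsker's inequality, the two experiments are within total variation distance $C\sqrt{T/d}\le0.1$.

In the modified experiment, the columns can be generated by exploring a $d\times(d-1)$ Gaussian matrix in the same way.
For this, answer each product with $\Gamma$ using any unexplored unit vector of $\R^{d-1}$, and draw independently the uniform directions $z\in\R^d$ that are shown to the algorithm.
All columns then lie in the range of that matrix, which is a uniformly random hyperplane.
With probability at least $0.9$, this hyperplane is at distance at least $c/d$ from $b$.
So, in the original experiment, the span of the revealed columns is at distance at least $c/d$ from $b$ with probability at least $0.8$.
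This span contains $\Gamma z$ for the output $z$.
\end{proof}

\section{Concluding remarks}

For learning two-player zero-sum games from mixed payoff vectors, coarse quantization is not in itself an obstacle.
One bit per action and one adjustable threshold per player attain the exponent that is optimal with exact, centralized information.
The loss of accuracy in Example~\ref{ex:fixed} comes from the thresholds being fixed.

Several questions remain open.
We made no attempt to reduce the power of the logarithm.
We do not know whether the same exponent can be attained without control bits, or in zero-sum network games with more than two players.
Our analysis also allows only measurement errors of order $\eps$, so it does not cover the noisy realized-payoff feedback in the main theorem of \cite{LMB22}.

\end{document}
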